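# Compact orbits and fixed points of uniformly Hölder continuous mappings with topologically finite-dimensional range

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a locally uniformly Lipschitz continuous or uniformly Hölder continuous self-mapping of a closed convex subset $C$ of a Banach space. Suppose that $S$ has a bounded orbit and that some $S^m(C)$ has finite covering dimension. We prove that $S$ has a relatively compact orbit, and a fixed point if it is asymptotically regular. No compactness, no geometric property of the norm, and no bound on the Lipschitz or Hölder constant is assumed. More generally, consider a countable family whose compositions are uniformly equicontinuous on bounded sets, have a bounded orbit and have finite-dimensional joint range. Its random iteration has a stationary probability measure, and the family has a common fixed point if its members commute and are asymptotically regular. An approximate version holds on bounded convex sets with arbitrarily fine uniform covers of finite multiplicity, which include certain noncompact Sobolev balls.

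**MSC:** 47H10, 47H09, 54F45, 05D10

**Keywords:** Uniformly Hölder continuous mapping, Common fixed point, Compact orbit, Covering dimension, Stationary measure

## 1. Introduction

Chang et al. [1] approximated common fixed points of uniformly quasi-$\phi$-asymptotically nonexpansive, uniformly Lipschitz continuous mappings. Qu and Cheng [2] added a system of equilibrium problems and introduced two wider continuity classes, the locally uniformly Lipschitz and the uniformly Hölder continuous mappings. These convergence theorems allow arbitrary constants, but they assume that a common fixed point exists.

The existence theory, begun by Goebel and Kirk [3], requires small constants. In 2026, Ma [4] found the sharp bound $\pi/2$ for uniformly Lipschitz mappings in Hilbert and CAT(0) spaces. Results for asymptotically regular mappings also restrict the constant (see [5] and its references). For Hölder mappings, Barroso [6, Problem 1 (Q1)] asked for conditions that give a fixed point, and obtained one under reflexivity and weak sequential continuity. The recent results [7,8] treat exponents tending to $1$. The theorems known to us that allow large constants use compactness, in the norm or the weak topology, or a one-dimensional structure, as in Kirk's theorem for $\mathbb R$-trees [9].

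Throughout this paper, $C$ is a nonempty closed convex subset of a real Banach space $E$, and $B(x,r)=\{u\in C:\|u-x\|\le r\}$. Let $\{S_i\}_{i=1}^\infty$ be self-mappings of $C$; repetitions are allowed. We denote by $\mathcal S$ the set of their finite compositions, including the identity, and by $\mathcal S_m$ the compositions of at least $m$ factors. The *orbit* of $x$ is $\mathcal Sx$, and
$$R_m=\bigcup_{g\in\mathcal S_m}g(C).$$
For a single mapping, $R_m=S^m(C)$. The problem considered here is the following.

**(P)** For the continuity classes of [2], with arbitrary constants and orders, when does a bounded orbit force a compact orbit or a fixed point?

We show that finite *topological* dimension of some $R_m$ can replace compactness. Such a range may be bounded, noncompact and of infinite linear dimension. Theorem 3.1 gives a stationary measure under this condition, or under sufficiently fast decay of the widths of the range. Compact orbits and fixed points follow under the conditions of Corollaries 3.1–3.3. Theorem 3.2 treats bounded convex sets whose uniform widths merely tend to zero.

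The proof builds simplices from the mappings along a random trajectory, and then combines Ramsey's theorem with the Knaster–Kuratowski–Mazurkiewicz (KKM) lemma. Several ingredients have predecessors. Ma [4] improves an invariant mean step by step by applying iterates to segments. Ramsey theory was applied to uniform covers by Rödl [10]. Lemma 2.4 is a version for means of the lower bound technique of Lasota and Szarek [11]. To our knowledge, Proposition 3.1 and the two theorems derived from it are new.

## 2. Preliminaries

**Definition 2.1** (see [2]). A mapping $S:C\to C$ is *locally uniformly Lipschitz continuous* if on each bounded set its iterates have a common Lipschitz constant. It is *uniformly Hölder continuous with order* $\Theta>0$ if, for some $L$,
$$\|S^ku-S^kv\|\le L\|u-v\|^\Theta,\qquad \forall u,v\in C,\ \forall k\ge1 .$$

We call $S$ *asymptotically regular* if $\|S^{k+1}u-S^ku\|\to0$ for every $u\in C$.

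**Definition 2.2.** The family $\{S_i\}$ is *stable* if $\mathcal S$ is uniformly equicontinuous on every bounded subset of $C$. For a nonempty bounded $B\subset C$, put
$$\omega_B(s)=\max\Big\{s,\ \sup\{\|gu-gv\|: g\in\mathcal S,\ v\in B,\ u\in C,\ \|u-v\|\le s\}\Big\}.$$
The $j$-th iterate of $\omega_B$ is denoted by $\omega_B^{[j]}$.

**Remark 2.1.**

(i) For a stable family, $\omega_B$ is nondecreasing and $\omega_B(s)\to0$ as $s\to0$. It is finite, as one sees by dividing $[v,u]$ into short segments. Hence, if one orbit is bounded, then $\bigcup_{g\in\mathcal S}g(B)$ is bounded for every bounded $B$.

(ii) A mapping of either class in Definition 2.1 is stable. So is a finite commuting family of such mappings, each with a bounded orbit, by (i).

(iii) A uniformly Hölder continuous mapping with order $\Theta<1$ has bounded orbits, since it maps every sufficiently large ball about a given point into itself.

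(iv) For a stable family, $d(u,v)=\sup_{g\in\mathcal S}\|gu-gv\|$ is a metric that induces the norm topology. It satisfies $d(u,v)\ge\|u-v\|$, and every $g\in\mathcal S$ is $d$-nonexpansive.

Next we recall two versions of Urysohn's width (compare [12]). A cover has *multiplicity* at most $n+1$ if no point lies in more than $n+1$ of its members. A cover of $A$ is *uniform* if, for some $\lambda>0$, every ball of $A$ of radius $\lambda$ lies in one member.

**Definition 2.3.** Let $A\subset E$ and $n\ge0$.

(1) $w_n(A)$ is the infimum of all $w>0$ such that every compact subset of $A$ has a relatively open cover of multiplicity at most $n+1$ by sets of diameter at most $w$.

(2) $\bar w_n(A)$ is the infimum of all $w>0$ such that $A$ has a uniform cover of multiplicity at most $n+1$ by sets of diameter at most $w$.

For the family $\{S_i\}$ we write
$$w_n=\inf_m w_n(R_m),\qquad \bar w_n=\inf_m\bar w_n(R_m),\qquad b_n=\min\{(n+1)w_n,\ \bar w_n\}.$$

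If $A$ has covering dimension at most $n$, then $w_n(A)=0$. For instance, the vectors of $\ell_p$ with at most $n$ nonzero coordinates form a set of dimension $n$, by the countable sum theorem. Noncompact convex sets can satisfy $\bar w_n(A)\to0$, as the next example shows.

**Example 2.1.** (1) Let $A$ be the unit ball of $\ell_p$, regarded as a subset of $\ell_q$, where $1\le p<q<\infty$. Fix $\eta>0$. For each finitely supported sequence $a$ with entries in $\eta\mathbb Z$, put
$$U_a=\{z\in A:\|z-a\|_\infty<3\eta/4\}.$$
These sets form a uniform cover, with diameters at most $2^{p/q}(3\eta/2)^{1-p/q}$. If $z\in U_a$, there are at most two choices for each $a_j$, and $a_j=0$ whenever $|z_j|\le\eta/4$. So the multiplicity is at most $2^{(4/\eta)^p}$, and $\bar w_n(A)\to0$.

(2) Let $A$ be the unit ball of $W^{1,p}(\mathbb R^N)$, regarded as a subset of $L^q(\mathbb R^N)$, where $1<p<q<\infty$ and $1/p-1/q<1/N$. It is closed, convex and noncompact. Let $E_h$ average over a grid of cubes of side $h$. The Poincaré–Sobolev inequality on each cube gives
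$$\|z-E_hz\|_q\le c\,h^{1-N/p+N/q},\qquad \forall z\in A .$$
The operator $E_h$ is a contraction of $L^q$, and $E_h(A)$ is isometric to an $\ell_p$-bounded subset of $\ell_q$. Pulling back the covers in (1) gives $\bar w_n(A)\to0$.

The following examples explain the hypotheses of Section 3.

**Example 2.2** (a condition on the range is needed). Let $C$ be the unit ball of $E=\ell_p$, $1\le p<\infty$. Let $V$ be the right shift and $W=(I+V)/2$. For $z\in C$ and a probability vector $\mu$, put
$$\Phi z=(|z_j|^p)_j+(1-\|z\|^p)e_1,\qquad \Psi\mu=(\mu_j^{1/p})_j .$$
Then $\Phi$ is Lipschitz into $\ell_1$, the Mazur map $\Psi$ is Hölder with order $1/p$, and $\Phi\Psi=I$. Thus $S=\Psi W\Phi$ has iterates $\Psi W^k\Phi$ and is uniformly Hölder continuous.

Since $\|W^k(I-V)\|\to0$ on $\ell_1$, we have $\|S^ku-S^kv\|\to0$ for all $u,v\in C$. However, $S^ku$ has norm one and tends to zero coordinatewise. So no orbit is covered by finitely many balls of radius less than $1$.

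**Example 2.3** (pointwise equicontinuity is not enough). We use Klee's method [13]. Let $C$ be the unit ball of $\ell_2$, and let $\gamma:[1,\infty)\to C$ be the polygonal path with $\gamma(j)=e_j$. By Tietze's theorem, $\gamma^{-1}$ extends to a continuous $\rho:C\to[1,\infty)$. Put $Sz=\gamma\big(\sqrt{\rho(z)^2+1}\big)$, so that
$$S^kz=\gamma\big(\sqrt{\rho(z)^2+k}\big).$$
The range is one-dimensional, $S$ is asymptotically regular, and its iterates are equicontinuous at every point. No orbit is relatively compact.

**Example 2.4** (a compact orbit does not give a fixed point). Kister [14] constructed smooth periodic mappings of $\mathbb R^8$ without fixed points. They are locally uniformly Lipschitz continuous.

Now fix $n\ge0$, and let $\Delta$ be the simplex of probability vectors $(t_0,\dots,t_{n+1})$. Its $j$-th *facet* is $\{t_j=0\}$.

**Lemma 2.1** (Lebesgue). *In an open cover of $\Delta$ of multiplicity at most $n+1$, some member meets all the facets.*

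*Proof.* Otherwise, take a finite subcover and assign to each member a facet that it misses. Let $V_j$ be the union of the members assigned to the $j$-th facet. The face with vertex set $I$ is covered by the $V_j$ with $j\in I$. By the KKM lemma for open sets, all the $V_j$ have a common point. This point lies in $n+2$ members, a contradiction. □

For a finite set $\sigma$ of integers, $\Delta_\sigma$ denotes the set of probability vectors supported in $\sigma$. We identify it with a standard simplex by listing $\sigma$ in increasing order. We write $\sigma<\tau$ if $\max\sigma<\min\tau$.

**Lemma 2.2.** *Let $\mathcal F$ be a uniformly equicontinuous family of mappings from $\Delta$ into $A\subset E$, and let*
$$\delta>\min\{(n+1)w_n(A),\ \bar w_n(A)\}.$$
*Then there is an integer $N$ with the following property. Let $J$ be a set of at least $N$ integers. Let $f$ be defined on the union of the $\Delta_\sigma$ with $\sigma\subset J$, $|\sigma|=n+2$, and suppose that each restriction $f_\sigma=f|_{\Delta_\sigma}$ belongs to $\mathcal F$. Then there are two such sets $\sigma<\tau$ with*
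$$\operatorname{dist}(f(\Delta_\sigma),f(\Delta_\tau))<\delta .$$

*Proof.* We shall color the $(n+2)$-subsets of $J$ with a number of colors independent of $J$ and $f$. By Ramsey's theorem, for a suitable $N$ there is then a homogeneous subset of size $2n+4$. Let $\sigma$ and $\tau$ be its first and second halves.

For $0\le j\le n+2$, let $\sigma^j$ consist of the first $j$ elements of $\sigma$ and the last $n+2-j$ elements of $\tau$. Thus $\sigma^0=\tau$ and $\sigma^{n+2}=\sigma$. The sets $\sigma^j$ and $\sigma^{j+1}$ differ only in position $j$, counted from $0$. Hence
$$f_{\sigma^j}=f_{\sigma^{j+1}}\quad\text{on the $j$-th facet of }\Delta. \tag{2.1}$$

**Case 1.** $\delta>(n+1)w_n(A)$.

Choose $w>w_n(A)$ and $\theta>0$ with $(n+1)w+(n+2)\theta<\delta$. Partition $\Delta$ into finitely many cells, on each of which every member of $\mathcal F$ oscillates by at most $\theta$.

For an $(n+2)$-set $\pi$, apply Lemma 2.1 to the preimage of a cover of the compact set $f(\Delta_\pi)$. We obtain points $t^j(\pi)$ in the $j$-th facets, $0\le j\le n+1$, whose images $p_j(\pi)=f_\pi(t^j(\pi))$ are pairwise within $w$. Color $\pi$ by the list of cells containing these points. By homogeneity and (2.1),
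$$\|p_j(\sigma^j)-p_j(\sigma^{j+1})\|\le\theta\qquad(0\le j\le n+1).$$
Also $\|p_{j-1}(\sigma^j)-p_j(\sigma^j)\|\le w$ for $1\le j\le n+1$. Adding these inequalities gives $\|p_0(\tau)-p_{n+1}(\sigma)\|<\delta$.

**Case 2.** $\delta>\bar w_n(A)$.

Take a cover $\mathcal U$ of $A$, of multiplicity at most $n+1$, by sets of diameter less than $\delta$, such that every ball of $A$ of radius $2\lambda$ lies in a member. The sets
$$U^\circ=\{z\in A:\operatorname{dist}(z,A\setminus U)>\lambda\},\qquad U\in\mathcal U,$$
form an open cover of $A$. A subset of $A$ of diameter at most $\lambda$ that meets $U^\circ$ lies in $U$. So it meets at most $n+1$ of the sets $U^\circ$.

Partition $\Delta$ into $q$ cells on which the members of $\mathcal F$ oscillate by at most $\lambda$. For each $(n+1)$-subset $\rho$ of $J$, at most $q(n+1)$ of the sets $U^\circ$ meet $f(\Delta_\rho)$. Fix an ordered list of them.

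By Lemma 2.1, for each $(n+2)$-set $\pi$ there is a set $U^\circ(\pi)$ that occurs in the lists of all $n+2$ facets of $\Delta_\pi$. Color $\pi$ by its $n+2$ positions in these lists. The sets $\sigma^j$ and $\sigma^{j+1}$ have the same $j$-th facet and the same color, so $U^\circ(\sigma^j)=U^\circ(\sigma^{j+1})$. Hence one set $U^\circ$ meets both $f(\Delta_\sigma)$ and $f(\Delta_\tau)$. □

Fix weights $\alpha_i>0$ with $\sum_i\alpha_i=1$. Let $\xi_1,\xi_2,\dots$ be independent random mappings, each obtained by choosing the index $i$ with probability $\alpha_i$ and taking $S_i$. We write $\mathbf E$ for expectation. For a bounded function $F$ on $C$, put
$$PF=\sum_i\alpha_i\,F\circ S_i .$$
Then $P^kF(z)=\mathbf E\,F(\xi_1\cdots\xi_kz)$.

A *mean* is a positive normalized linear functional $M$ on $\ell_\infty(C)$, and we write $M(A)=M(1_A)$. It is *stationary* if $M(PF)=M(F)$ for all $F$. A set $A\subset C$ is *negligible* if $M(A)=0$ for every stationary mean $M$.

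**Lemma 2.3.** *Fix $m\ge1$ and put $Q_k=\frac1k\sum_{l=m}^{m+k-1}P^l$.*

(1) *Subsets and finite unions of negligible sets are negligible, and so are their preimages under members of $\mathcal S$.*

(2) *If $A$ is negligible, then $\|Q_k1_A\|_\infty\to0$. In particular, a set containing an orbit is not negligible.*

*Proof.* (1) For preimages, use $\alpha_iM(S_i^{-1}A)\le M(P1_A)=M(A)$. The rest is clear.

(2) Otherwise $Q_k1_A(z_k)\ge c>0$ for some points $z_k$, along a subsequence. Since $\|Q_k(P-I)\|\le2/k$, a weak* cluster point of the corresponding means $F\mapsto Q_kF(z_k)$ is stationary. It gives $A$ mass at least $c$, a contradiction. □

**Lemma 2.4.** *Suppose that $\{S_i\}$ is stable and $B(y,\delta)$ is not negligible. Put $\varepsilon=\omega_{\{y\}}(\delta)$. Then for every $\eta>0$ there is a finite set $Z\subset C$ such that*
$$\Pr\{\operatorname{dist}(\xi_1\cdots\xi_ky,\,Z)>2\varepsilon\}\le\eta,\qquad\forall k\ge1 .$$

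*Proof.* Put $B=B(y,\delta)$ and choose a stationary mean $M$ with $c=M(B)>0$. Let $\mathcal K$ be the class of finite unions of closed $d$-balls of radius $\varepsilon$. The set $B$ lies in one such ball. Choose $K\in\mathcal K$ containing $B$ with $M(K)\ge\sup_{K'\in\mathcal K}M(K')-\eta c$, and let $Z$ be its set of centers.

Fix $k$ and $\theta>0$, and let $p$ be the probability to be estimated. Choose finitely many values of $\xi_1\cdots\xi_k$ with total probability at least $1-\theta$. They are $d$-nonexpansive, so some $K'\in\mathcal K$ contains $K$ and all their images of $K$.

If $u\in B$ and $gu\in K$, then $\operatorname{dist}(gy,Z)\le2\varepsilon$. Hence, for $u\in B$,
$$p\le P^k1_{C\setminus K}(u)\le P^k1_{K'\setminus K}(u)+\theta .$$
Thus $p1_B\le P^k1_{K'\setminus K}+\theta$ on $C$. Applying $M$ gives $pc\le\eta c+\theta$. Let $\theta\to0$. □

## 3. Existence theorems

In this section, the family $\{S_i\}$ is **stable and has a bounded orbit**. The main step finds a small non-negligible ball near a given one. The distance between them depends on $n$, but not on how small the new ball is.

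**Proposition 3.1.** *Suppose that $B=B(x,r)$ is not negligible, where $r>0$, and that $\delta>b_n$. Then there is $y\in C$ such that $B(y,\delta)$ is not negligible and*
$$\|y-x\|\le r+\omega_B^{[n+2]}(r).$$

*Proof.* Write $\omega=\omega_B$ and $D=B(x,\,r+\omega^{[n+2]}(r))$. Assume that $B(y,\delta)$ is negligible for every $y\in D$. Choose a stationary mean $M$ with $c=M(B)>0$. Choose $m\ge1$ and $\delta_0$ with
$$\min\{(n+1)w_n(R_m),\ \bar w_n(R_m)\}<\delta_0<\delta,$$
and put $\kappa=(\delta-\delta_0)/2$. We reach a contradiction in five steps.

**Step 1.** Construct an equicontinuous system of simplices.

Let $\mathcal H_0$ consist of the mapping from the $0$-simplex to $x$. Let $\mathcal H_{k+1}$ consist of the mappings
$$t\mapsto t_0x+(1-t_0)\,g\big(h(t')\big),\qquad g\in\mathcal S,\ h\in\mathcal H_k,$$
on the $(k+1)$-simplex. Here $t'=(t_1,\dots,t_{k+1})/(1-t_0)$, and the value is $x$ when $t_0=1$.

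By induction, each $\mathcal H_k$ is uniformly bounded and uniformly equicontinuous. Indeed, composition with members of $\mathcal S$ preserves both properties, by stability and Remark 2.1(i). Near $t_0=1$ all values are uniformly close to $x$, and away from $t_0=1$ the mapping $t\mapsto t'$ is Lipschitz. Hence
$$\mathcal F=\{g\circ h: g\in\mathcal S_m,\ h\in\mathcal H_{n+1}\}$$
is a uniformly equicontinuous family of mappings from $\Delta$ into $R_m$.

Take $N$ from Lemma 2.2 for $\mathcal F$ and $\delta_0$. Choose a finite set $T\subset\Delta$ such that, for every $f\in\mathcal F$, each point of $f(\Delta)$ is within $\kappa$ of $f(T)$. Fix an integer $\ell$ with $c(\ell+1)/2\ge N+1$.

Given $g_1,\dots,g_\ell\in\mathcal S_m$, put $g_{a,j}=g_{a+1}\cdots g_j$ and $g_{a,a}=I$. By downward induction on $a$, define $f_a$ on the probability vectors supported in $\{a+1,\dots,\ell\}$ by
$$f_a(t)=g_{a,j}\big(t_jx+(1-t_j)f_j(t')\big),\qquad j=\min\operatorname{supp}t .$$
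Here $t'$ is obtained by deleting $t_j$ and normalizing, and the second term is omitted if $t_j=1$.

We have $f_a=g_{a,j}f_j$ on vectors supported in $\{j+1,\dots,\ell\}$. So the defining formula also holds when $a<j<\min\operatorname{supp}t$. Consequently, if $a<j=\min\sigma$, then on all of $\Delta_\sigma$,
$$f_a=g_{a,j}\circ h_\sigma,\qquad\text{where}\quad h_\sigma(t)=t_jx+(1-t_j)f_j(t'). \tag{3.1}$$
By induction, $h_\sigma\in\mathcal H_{|\sigma|-1}$, and $h_\sigma$ depends only on the $g_i$ with $j<i\le\max\sigma$. In particular, $f_a|_{\Delta_\sigma}\in\mathcal F$ when $|\sigma|=n+2$.

**Step 2.** Choose $g_1,\dots,g_\ell$ at random, so that later simplices avoid earlier ones.

For $1\le j\le\ell$, define
$$K_j=D\cap\bigcup\{f_a(\Delta_\sigma):\ 0\le a<\min\sigma,\ \max\sigma<j,\ |\sigma|=n+2\},$$
$$V_j=\{z\in C:\operatorname{dist}(z,K_j)<\delta_0+\kappa\},\qquad A_j=\bigcup_{0\le a<j}g_{a,j-1}^{-1}(V_j).$$
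These sets depend only on $g_1,\dots,g_{j-1}$. The set $K_j$ is compact, possibly empty. Using a finite $\kappa$-net of $K_j$, we cover $V_j$ by finitely many balls $B(y,\delta)$ with $y\in D$. So $A_j$ is negligible, by Lemma 2.3(1).

Let the $g_j$ be independent. Each $g_j$ is distributed as $\xi_1\cdots\xi_l$, with $l$ chosen independently and uniformly from $\{m,\dots,m+k_j-1\}$. Thus $\mathbf E\,F(g_jz)=Q_{k_j}F(z)$.

We choose the integers $k_j$ successively. Once $k_1,\dots,k_{j-1}$ are fixed, $A_j$ is a random negligible set with countably many values and a fixed distribution. By Lemma 2.3(2) and dominated convergence, we can choose $k_j$ with
$$\mathbf E\,\|Q_{k_j}1_{A_j}\|_\infty\le\eta:=\frac{c}{8\cdot2^\ell\,|T|}.$$

Let $\tau\subset\{1,\dots,\ell\}$ have $n+2$ elements, let $j=\min\tau$, and let $t\in T$. Neither $A_j$ nor $h_\tau(t)$ depends on $g_j$. Conditioning on all the other $g_i$ gives $\Pr\{g_jh_\tau(t)\in A_j\}\le\eta$. Therefore, with probability at least $1-c/8$,
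$$g_jh_\tau(t)\notin A_j\quad\text{for all such $\tau$ and $t$, where } j=\min\tau . \tag{3.2}$$

**Step 3.** Find a trajectory that visits $B$ many times.

For $z\in C$, let $X(z)$ be the proportion of indices $i\in\{0,\dots,\ell\}$ with $g_{i,\ell}z\in B$. The function $z\mapsto\mathbf E\,X(z)$ is a convex combination of the functions $P^l1_B$, so $M$ assigns it the value $c$. Hence some $z\in C$ satisfies $\mathbf E\,X(z)>3c/4$. Since $0\le X(z)\le1$,
$$\Pr\{X(z)\ge c/2\}>c/4 .$$
We can therefore fix values of $g_1,\dots,g_\ell$ for which both (3.2) and $X(z)\ge c/2$ hold.

Put $z_i=g_{i,\ell}z$, so that $z_i=g_{i,j}z_j$ for $i\le j$. At least $N+1$ indices $i$ satisfy $z_i\in B$. Let $a$ be the smallest, and let $J$ be the set of the others.

**Step 4.** Show that $f_a(\Delta_\sigma)\subset D$ whenever $\sigma\subset J$ and $|\sigma|=n+2$.

We claim that, for $\sigma\subset J$ with $|\sigma|=k+1$,
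$$\|h_\sigma(t)-z_{\min\sigma}\|\le\omega^{[k]}(r),\qquad\forall t\in\Delta_\sigma . \tag{3.3}$$
For $k=0$ this says that $z_{\min\sigma}\in B$. For $k\ge1$, put $i=\min\sigma$, $\sigma'=\sigma\setminus\{i\}$ and $j=\min\sigma'$. Since $z_j\in B$, the induction hypothesis gives
$$\|g_{i,j}h_{\sigma'}(t')-z_i\|=\|g_{i,j}h_{\sigma'}(t')-g_{i,j}z_j\|\le\omega^{[k]}(r).$$
Also $\|x-z_i\|\le r\le\omega^{[k]}(r)$. By (3.1), $h_\sigma(t)$ is a convex combination of $x$ and $g_{i,j}h_{\sigma'}(t')$, so (3.3) follows.

Now take $k=n+1$ and apply $g_{a,\min\sigma}$. We obtain $\|f_a(t)-z_a\|\le\omega^{[n+2]}(r)$. Since $z_a\in B$, we have $f_a(t)\in D$.

**Step 5.** Derive the contradiction.

Apply Lemma 2.2 to $f_a$ and $J$. There are $\sigma<\tau$ in $J$ with
$$\operatorname{dist}(f_a(\Delta_\sigma),f_a(\Delta_\tau))<\delta_0 .$$
Put $j=\min\tau$. By Step 4, $f_a(\Delta_\sigma)\subset K_j$. By the choice of $T$, some $t\in T$, regarded as a point of $\Delta_\tau$, satisfies $f_a(t)\in V_j$. But $f_a(t)=g_{a,j-1}g_jh_\tau(t)$, so $g_jh_\tau(t)\in A_j$. This contradicts (3.2). □

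**Theorem 3.1.** *Let $\{S_i\}$ be a stable family with a bounded orbit. Suppose that one of the following holds:*

(C₁) *$w_n=0$ for some $n$, as happens when some $R_m$ has finite covering dimension;*

(C₂) *all members of $\mathcal S$ are $L$-Lipschitz for some $L\ge1$, and $\limsup_n w_n^{1/n}<1/L$;*

(C₃) *$\|gu-gv\|\le L\|u-v\|^\Theta$ for all $g\in\mathcal S_1$ and $u,v\in C$, where $L\ge1$ and $0<\Theta<1$, and $w_n\le\exp(-q^n)$ for some $q>1/\Theta$ and all large $n$;*

(C₄) *every $S_i$ is nonexpansive, and $\liminf_nb_n=0$.*

*Then there is $y\in C$ such that the distributions of $\xi_1\cdots\xi_ky$, $k\ge1$, are uniformly tight in the norm topology. Moreover, there is a Radon probability measure $\nu$ on $C$ with*
$$\nu=\sum_{i=1}^\infty\alpha_i\,(S_i)_*\nu . \tag{3.4}$$

*Proof.* We proceed in two steps.

**Step 1.** Show that there is $y\in C$ such that no ball about $y$ of positive radius is negligible.

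By Lemma 2.3(2), a ball containing a bounded orbit is not negligible. Starting from such a ball, we use Proposition 3.1 to construct non-negligible balls $B_k=B(x_k,r_k)$ with $r_k\to0$ and $\sum_k\|x_{k+1}-x_k\|<\infty$. Then $y=\lim x_k$ has the required property, since every ball about $y$ contains some $B_k$.

Under (C₁), fix $n$ with $b_n=0$. Given $B_k$, put
$$D_k=B\big(x_k,\ r_k+\omega_{B_k}^{[n+2]}(r_k)+1\big).$$
Choose $r_{k+1}\in(0,1]$ with $r_{k+1}+\omega_{D_k}^{[n+2]}(r_{k+1})\le2^{-k}$. Proposition 3.1 with $\delta=r_{k+1}$ gives $B_{k+1}\subset D_k$. Hence the following application gives $\|x_{k+2}-x_{k+1}\|\le2^{-k}$.

Under (C₂), choose $\rho$ with $\limsup w_n^{1/n}<\rho<1/L$, and put $r_k=\rho^k$. Then $b_k<r_k$ for all $k\ge k_0$, say. Obtain $B_{k_0}$ from the initial ball with $n=k_0$, and obtain $B_{k+1}$ from $B_k$ with $n=k+1$. We get
$$\|x_{k+1}-x_k\|\le(1+L^{k+3})\rho^k,$$
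which is summable.

Under (C₃), argue in the same way with $r_k=\exp(-q^k/2)$. For $s\le1$, induction gives $\omega_B^{[j]}(s)\le L^{1/(1-\Theta)}s^{\Theta^j}$. Therefore
$$\|x_{k+1}-x_k\|\le r_k+L^{1/(1-\Theta)}\exp\big(-\Theta^3(q\Theta)^k/2\big),$$
which is summable.

Under (C₄), we have $\omega_B(s)=s$. Put $r_k=2^{-k}$ for $k\ge1$, and at each stage choose $n$ with $b_n<r_{k+1}$. Then $\|x_{k+1}-x_k\|\le2r_k$.

**Step 2.** Show tightness and construct $\nu$.

Let $\eta>0$. By Step 1 and Lemma 2.4, there are finite sets $Z_j$ with
$$\Pr\{\operatorname{dist}(\xi_1\cdots\xi_ky,\,Z_j)>2^{-j}\}\le2^{-j}\eta,\qquad\forall j,k\ge1 .$$
The set $\bigcap_j\{u\in C:\operatorname{dist}(u,Z_j)\le2^{-j}\}$ is closed and totally bounded, hence compact. It has probability at least $1-\eta$ for every $k$.

By Prokhorov's theorem, the Cesàro averages of these distributions have a weak cluster point $\nu$, which is a Radon probability measure. Since $P$ preserves bounded continuous functions, $\nu$ satisfies (3.4). □

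**Corollary 3.1.** *Under the hypotheses of Theorem 3.1, suppose that either*

(D₁) *the mappings $S_i$ commute; or*

(D₂) *for some closed set $X$ with $R_1\subset X\subset C$, the restrictions to $X$ of the members of $\mathcal S$ form a group of bijections of $X$.*

*Then $\nu$ is invariant under every $S_i$, and each point of its support has a relatively compact orbit. If, in addition, every $S_i$ is asymptotically regular, then $\bigcap_iF(S_i)\neq\emptyset$, where $F(S_i)$ is the fixed-point set of $S_i$.*

*Proof.* Invariance follows by the classical arguments of Choquet–Deny [15] and Furstenberg [16], which we recall.

Assume (D₁). Fix $i$, and put $UF=F\circ S_i$ and $W=(I+U)/2$, acting on bounded Borel functions. Then
$$(I+P)/2=\alpha_iW+(1-\alpha_i)V,$$
where $V$ is a contraction commuting with $U$. Since $\|W^l(I-U)\|\to0$, the binomial formula gives $\|((I+P)/2)^k(I-U)\|\to0$. By (3.4), $\int(F-UF)\,d\nu=0$.

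Assume (D₂). By (3.4), $Y=\operatorname{supp}\nu$ is a separable closed invariant subset of $X$. Members of $\mathcal S$ preserve $d$ on $X$. The random measures $\nu_k=(\xi_1\cdots\xi_k)_*\nu$ form a martingale with expectation $\nu$.

Choose compact sets $K_j\subset Y$ with $\nu(Y\setminus K_j)\le4^{-j}$. By Doob's inequality and the Borel–Cantelli lemma, almost surely $\sup_k\nu_k(Y\setminus K_j)\le2^{-j}$ for all large $j$. The integrals of countably many bounded continuous functions separating measures also converge almost surely. Hence $\nu_k$ converges weakly, almost surely.

For the bounded-Lipschitz metric $\beta$ associated with $(Y,d)$, it follows that
$$\beta\big(\nu,(\xi_{k+1})_*\nu\big)=\beta(\nu_k,\nu_{k+1})\to0 .$$
Each $S_i$ occurs infinitely often among the $\xi_k$, so $(S_i)_*\nu=\nu$.

In either case, let $u\in\operatorname{supp}\nu$ and $\varepsilon>0$. By invariance, the $d$-ball of radius $\varepsilon$ about any $gu$ has measure at least that of the $d$-ball of radius $\varepsilon$ about $u$, which is positive. So $\mathcal Su$ is totally bounded.

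Finally, if $S_i$ is asymptotically regular, then
$$\int\min\{1,\|S_iu-u\|\}\,d\nu(u)=\int\min\{1,\|S_i^{k+1}u-S_i^ku\|\}\,d\nu(u)\to0 .$$
Thus $S_i$ fixes every point of $\operatorname{supp}\nu$. □

Taking $S_i=S$ for all $i$ gives the following answer to (P).

**Corollary 3.2.** *Let $S:C\to C$ be locally uniformly Lipschitz continuous or uniformly Hölder continuous, with arbitrary constants. Suppose that $S$ has a bounded orbit, which is automatic for Hölder order $\Theta<1$, and that $S^m(C)$ has finite covering dimension for some $m$. Then $S$ has a relatively compact orbit. If $S$ is asymptotically regular, then it has a fixed point.* □

Examples 2.2, 2.3 and 2.4 show, respectively, that the dimension hypothesis, the uniformity of the equicontinuity, and asymptotic regularity cannot be omitted.

A *conical bicombing* on a metric space $(X,\varrho)$ is a choice of constant speed geodesics $\gamma_{uv}:[0,1]\to X$ from $u$ to $v$ such that
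$$\varrho(\gamma_{uv}(t),\gamma_{u'v'}(t))\le(1-t)\varrho(u,u')+t\varrho(v,v').$$
CAT(0) spaces, Busemann spaces and hyperconvex spaces have one.

**Corollary 3.3.** *Let $X$ be a complete metric space of finite covering dimension with a conical bicombing.*

(1) *Every asymptotically regular self-mapping of $X$ that has a bounded orbit and is locally uniformly Lipschitz or uniformly Hölder continuous has a fixed point.*

(2) *Every countable group of bijections of $X$ that is uniformly equicontinuous on bounded sets and has a bounded orbit has a relatively compact orbit.*

*Proof.* Embed $X$ isometrically in its Lipschitz-free space, and let $C$ be its closed convex hull. By [17, Theorem 2.7], there is a barycenter mapping from the probability measures of finite first moment to $X$. It is $1$-Lipschitz for the $1$-Wasserstein distance and sends each Dirac measure to its point. By Kantorovich–Rubinstein duality and completeness, it induces a nonexpansive retraction $r:C\to X$.

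Replace each mapping $S$ by $S\circ r$. The resulting family is stable and has a bounded orbit. Asymptotic regularity is preserved, and $R_1\subset X$. Now apply Corollary 3.1, noting that $\operatorname{supp}\nu\subset X$. □

Thus, for asymptotically regular mappings on finite-dimensional CAT(0) spaces, the bound $\pi/2$ of [4] can be removed, without local compactness. Some restriction such as finite dimension is needed in (2): Basso [18] constructed a bounded complete Busemann space with a fixed-point-free isometry, and a compact orbit would give a fixed point by taking the barycenter of an invariant measure.

For the convex sets of Example 2.1, we have the following result.

**Theorem 3.2.** *Suppose that $C$ is bounded and that $S:C\to C$ has uniformly equicontinuous iterates. Assume that $\bar w_n\to0$, as happens for every such $S$ when $\bar w_n(C)\to0$. Then:*

(1) *for every $\varepsilon>0$, some orbit is covered by finitely many balls of radius $\varepsilon$;*

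(2) *if $\|S^ku-S^kv\|\to0$ for all $u,v\in C$, then $S$ has a unique fixed point, and every orbit converges strongly to it.*

*Proof.* (1) Choose $\delta>0$ with $2\omega_C(\delta)\le\varepsilon$, and then $n$ with $\bar w_n<\delta$. Proposition 3.1, applied to a ball equal to $C$, gives a non-negligible ball $B(y,\delta)$. Lemma 2.4 with $\eta=1/2$ gives a finite set $Z$ with $\operatorname{dist}(S^ky,Z)\le\varepsilon$ for all $k\ge1$.

(2) Fix $u\in C$. For every $\varepsilon>0$, the orbit of $u$ is asymptotic to an orbit as in (1). So it is totally bounded and has a cluster point $p$. Taking $v=Su$ in the hypothesis gives $Sp=p$. Taking $v=p$ then gives convergence of every orbit to $p$, and uniqueness. □

By Examples 2.1 and 2.2, for $1\le p\le q<\infty$, the unit ball of $\ell_p$ with the norm of $\ell_q$ has properties (1) and (2) for all uniformly Hölder continuous mappings if and only if $p<q$.

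**Remark 3.1.** Let $\mathbb G\subset C$ be the common solution set of the equilibrium problems in [2], which is closed and convex under the conditions of that paper. Suppose that $\mathbb G$ is nonempty and invariant under a commuting family of asymptotically regular mappings satisfying the hypotheses of Theorem 3.1. Applying Corollary 3.1 on $\mathbb G$ gives $\mathbb G\cap\bigcap_iF(S_i)\ne\emptyset$. This is a sufficient condition for the solvability hypothesis assumed in [2, Theorem 3.1].

**Remark 3.2.** We have not proved that $\bar w_n\to0$ alone gives a relatively compact orbit, and we do not claim that the rates in (C₂) and (C₃) are optimal.

## References

1. Chang SS, Kim JK, Wang XR: Modified block iterative algorithm for solving convex feasibility problems in Banach spaces. *J Inequal Appl* 2010, Article ID 869684.
2. Qu DN, Cheng CZ: A strong convergence theorem on solving common solutions for generalized equilibrium problems and fixed-point problems in Banach space. *Fixed Point Theory Appl* 2011, **2011**:17.
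3. Goebel K, Kirk WA: A fixed point theorem for transformations whose iterates have uniform Lipschitz constant. *Studia Math* 1973, **47**.
4. Ma Y: The sharp fixed-point threshold for uniformly Lipschitzian maps on Hilbert and CAT(0) spaces. arXiv:2612.05799.
5. Wiśnicki A: On the structure of fixed-point sets of asymptotically regular semigroups. arXiv:1201.0986.
6. Barroso CS: Hölder-contractive mappings, nonlinear extension problem and fixed point free results. arXiv:2207.03057.
7. Barroso CS, da Silva CSR: Fixed point results for mappings of asymptotically Hölder nonexpansive type. arXiv:2605.30678.
8. Josino LG, da Silva CSR: Fixed points for uniformly asymptotically Hölder-Lipschitz mappings. arXiv:2610.14327.
9. Kirk WA: Fixed point theorems in CAT(0) spaces and $\mathbb R$-trees. *Fixed Point Theory Appl* 2004, **2004**:309–316.
10. Rödl V: Small spaces with large point character. *European J Combin* 1987, **8**:55–58.
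11. Lasota A, Szarek T: Lower bound technique in the theory of a stochastic differential equation. *J Differential Equations* 2006, **231**:513–533.
12. Gromov M: Width and related invariants of Riemannian manifolds. *Astérisque* 1988, **163–164**:93–109.
13. Klee VL: Some topological properties of convex sets. *Trans Amer Math Soc* 1955, **78**:30–45.
14. Kister JM: Differentiable periodic actions on $E^8$ without fixed points. *Amer J Math* 1963, **85**:316–319.
15. Choquet G, Deny J: Sur l'équation de convolution $\mu=\mu*\sigma$. *C R Acad Sci Paris* 1960, **250**:799–801.
16. Furstenberg H: Noncommuting random products. *Trans Amer Math Soc* 1963, **108**:377–428.
17. Basso G: Extending and improving conical bicombings. arXiv:2005.13941.
18. Basso G: Fixed point theorems for metric spaces with a conical geodesic bicombing. arXiv:1509.01691.
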